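# Sharp Limits of Efficient Intersection Safety Verification with Queued and Uncontrolled Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor for a road intersection must verify that collisions can still be avoided. Efficient supervisors do so approximately by allotting the longest crossing time to every vehicle, which amounts to inflating the intersection. We determine how much inflation is unavoidable when $n$ vehicles share one conflict area, some are uncontrolled, and the others queue in $m$ lanes, where $m$ is part of the input. For first-order vehicles with common speed bounds and any fixed finite set of lengths, we prove a dichotomy. If every inflated length is at least the greatest true length, approximate verification takes polynomial time. Otherwise it is NP-hard, and under the Gap Exponential Time Hypothesis it cannot be done in time $f(m)n^{o(m)}$, although exact verification takes time $n^{O(m)}$. For unrestricted lengths, we give a polynomial-time algorithm that inflates each length symmetrically by a factor $O(\log n/\log\log n)$. This order is optimal unless P = NP. The algorithms assume first-order vehicles with bounded measurement errors and no disturbances. The lower bounds also hold for second-order vehicles.

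## 1 Introduction

A supervisor lets human drivers cross an intersection freely and overrides them when their inputs would make a collision unavoidable. Its central task is the verification problem, which asks whether some future input avoids all collisions. Colombo and Del Vecchio (2012) translated this problem into single-machine scheduling and showed that it is NP-hard. The translation was extended to uncertain dynamics (Bruni et al., 2013), uncontrolled vehicles (Ahn et al., 2014), rear-end collisions (Colombo and Del Vecchio, 2015), and multiple conflict areas (Ahn and Del Vecchio, 2018). The complexity of related traffic models was studied by Dasler and Mount (2015) and Besa Vial et al. (2016).

Our starting point is the work of Ahn et al. (2016), who represent uncontrolled vehicles by inserted idle-times and design two supervisors. One is exact and enumerates crossing sequences. The other replaces every process time by the largest one, $\theta_{max}$, and applies the equal-length scheduling algorithm of Garey et al. (1981). Its conservatism is bounded through an inflated set of collision configurations. Nothing in that bound says whether a smaller inflation, or a useful compromise between the two supervisors, is possible. Rear-end collisions are left there as future work.

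Scheduling theory suggests that much smaller inflations should suffice. Two job lengths already make the exact problem hard (Elffers and de Weerdt, 2014), and a closely related assignment problem has no approximation scheme unless P = NP (Maack and Jansen, 2020). For jobs without precedence constraints, however, a constant speed-up of the machine is enough, whatever the lengths. This holds in polynomial time (Bansal et al., 2007), and with speed-up $2+\epsilon$ in quasi-polynomial time (Im et al., 2015).

In this paper, we show that this ceases to be true when vehicles queue behind one another, and we locate the boundary of tractability. For first-order vehicles, there are three main results.

1. **The rule based on $\theta_{max}$ is optimal.** Fix common speed bounds and finitely many vehicle classes, and inflate each class in any way. Unless P = NP, approximate verification is polynomial if and only if every inflated process time is at least $\theta_{max}$ (Corollary 1).
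2. **Any smaller inflation is about as expensive as exactness.** With $m$ lanes, exact verification takes time $n^{O(m)}$. Below the threshold, the exponent cannot be reduced to $o(m)$ under the Gap Exponential Time Hypothesis (Theorem 5).
3. **For very unequal vehicles, the optimal inflation factor is $\Theta(\log n/\log\log n)$,** unless P = NP. This factor is relative to each vehicle's own length, with equal margins on both sides. It is attained by rounding one linear program (Theorems 4 and 6).

The lower bounds hold for any identical vehicles that can accelerate from a positive minimum speed to their maximum speed in finite time. They need the number of lanes to grow. Theorems 1–3 adapt known arguments to our model. Theorems 4–6 are, to our knowledge, new.

Sections 2 and 3 define the system and the problems. Sections 4 and 5 give the exact and approximate solutions, and Section 6 proves the lower bounds. One lemma is proved in the Appendix.

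## 2 System Definition

### 2.1 Intersection model

There are $n$ vehicles, divided into a controlled set $\mathcal C$ and an uncontrolled set $\bar{\mathcal C}$. As in Ahn et al. (2016), the intersection is a single conflict area that admits one vehicle at a time. Vehicle $j$ occupies it when its position $y_j$ lies in $(0,\beta_j)$, where $\beta_j>0$ accounts for the length of the vehicle.

The controlled vehicles travel in $m$ lanes. We write $i\prec j$ if $i$ is ahead of $j$ in the same lane. The vehicle immediately behind $i$ must keep a distance of at least $\delta^0_i$, where $0\le\delta_i^0\le\beta_i$. Uncontrolled vehicles travel on other paths.

### 2.2 Vehicle model

Except in Section 6, where more general dynamics are allowed, controlled vehicles are of first order:
$$\dot y_j=u_j\in[v_{j,min},v_{j,max}],\qquad v_{j,min}>0 .$$
Vehicles in one lane have the same speed bounds.

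An uncontrolled vehicle $\gamma$ is described by its *idle-time* $(\bar R_\gamma,\bar P_\gamma)$, with $0\le\bar R_\gamma<\bar P_\gamma$. This is the interval of future times at which it may occupy the intersection.

### 2.3 The state estimation

The position of $j\in\mathcal C$ is known to lie in an interval $[y_j^a,y_j^b]$, whose width is constant between measurements. Define
$$z_j:=y_j^b,\qquad \ell_j:=\beta_j+y_j^b-y_j^a,\qquad \delta_j:=\delta_j^0+y_j^b-y_j^a\le\ell_j .$$
Vehicle $j$ may be in the intersection exactly when $z_j\in(0,\ell_j)$. If $j$ immediately follows $i$, their separation is guaranteed exactly when $z_i-z_j\ge\delta_i$. We assume that this holds initially.

We call $\ell_j$ the *length* of vehicle $j$. Two identical cars have different lengths in this sense if they are localized with different accuracies.

## 3 Problem Statement

Give each controlled vehicle margins $\varepsilon_j^-,\varepsilon_j^+\ge0$. Its *inflated intersection* is $(-\varepsilon_j^-,\ell_j+\varepsilon_j^+)$, and its *inflated length* is $\hat\ell_j:=\ell_j+\varepsilon_j^-+\varepsilon_j^+$. The *inflated Bad set* $\hat B$ consists of the pairs $(t,\mathbf z)$ for which one of the following holds:

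- two controlled vehicles are in their inflated intersections;
- a controlled vehicle is in its inflated intersection and $t$ lies in an idle-time;
- $z_i-z_j<\delta_i$ for some $j$ immediately behind $i$.

The *Bad set* $B\subseteq\hat B$ is the same set with zero margins. An instance is *safe for* $B$, or for $\hat B$, if some input signal avoids that set for all $t\ge0$. All data are rational.

**Problem 1 (Verification).** Determine whether an instance is safe for $B$.

**Problem 2 (Approximate verification).** Return either an input signal that avoids $B$ or the answer *no*. The answer *no* is allowed only if the instance is not safe for $\hat B$.

Our lower bounds apply even if only the answer *yes* is requested in place of the input signal.

We consider two ways of choosing margins. A *fleet* is a finite list of vehicle classes, each of which fixes $\ell,\delta,\varepsilon^-$ and $\varepsilon^+$. *Inflation by the factor* $s\ge1$ means $\varepsilon_j^-=\varepsilon_j^+=(s-1)\ell_j/2$, so that $\hat\ell_j=s\ell_j$.

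## 4 Exact solutions

### 4.1 Inserted Idle-Time scheduling with lanes

A vehicle with $z_j(0)\ge\ell_j$ has left the intersection. We drive it at maximum speed and omit it from the schedule.

**Definition 1.** The process time, inflated process time, and release time of $j\in\mathcal C$ are
$$p_j:=\ell_j/v_{j,max},\qquad \hat p_j:=\hat\ell_j/v_{j,max},\qquad R_j:=-z_j(0)/v_{j,max}.$$
The deadline is $D_j:=-z_j(0)/v_{j,min}$ if $z_j(0)\le0$, and $D_j:=R_j$ otherwise. For an entry time $T_j$, let
$$J_j:=(T_j,\;T_j+p_j),\qquad \hat J_j:=\big(T_j-\varepsilon_j^-/v_{j,max},\;T_j+p_j+\varepsilon_j^+/v_{j,max}\big).$$

**Problem 3 (Scheduling).** Find entry times $T_j\in[R_j,D_j]$, with $T_i\le T_j$ whenever $i\prec j$, such that the intervals $J_j$ are disjoint from each other and from all idle-times.

A solution is a *feasible schedule*. It is an *inflated schedule* if the same conditions hold for the intervals $\hat J_j$. In an inflated schedule, $\hat J_i$ lies before $\hat J_j$ whenever $i\prec j$.

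**Theorem 1.** *An instance that is safe for $\hat B$ has an inflated schedule. Every feasible schedule yields an input that avoids $B$. In particular, an instance is safe for $B$ if and only if it has a feasible schedule.*

*Proof.* Take a motion that avoids $\hat B$. If $z_j(0)\le0$, let $T_j$ be the time at which $z_j=0$. Otherwise let $T_j=R_j$. The speed bounds give $T_j\in[R_j,D_j]$. For $i\prec j$, we have $z_i\ge z_j$ at all times, so $T_i\le T_j$.

Its speed being positive and at most $v_{j,max}$, vehicle $j$ is in its inflated intersection at every positive time in $\hat J_j$. The intervals $\hat J_j$ and the idle-times are open and have positive right endpoints. If two of them meet, they therefore meet at a positive time. The required disjointness follows.

Conversely, take a feasible schedule and put $T_j=R_j$ for the omitted vehicles. Consider the motion
$$z_j(t)=\max\{z_j(0)+v_{j,min}t,\;v_{j,max}(t-T_j)\}.\tag{1}$$
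It has the correct initial value because $T_j\ge R_j$. Since $T_j\le D_j$, the positive times at which $z_j\in(0,\ell_j)$ are exactly those in $J_j$. If $j$ immediately follows $i$, then
$$z_i(t)-z_j(t)\ge\min\{z_i(0)-z_j(0),\;v_{i,max}(T_j-T_i)\}.$$
If $i$ is scheduled, the second term is at least $\ell_i\ge\delta_i$. If $i$ is omitted, it is at least $v_{i,max}(R_j-R_i)=z_i(0)-z_j(0)\ge\delta_i$. Thus (1) avoids $B$. $\square$

### 4.2 Exact verification

Problem 3 is solved by a standard dynamic program over the lanes (see, e.g., Besa Vial et al., 2016).

**Theorem 2.** *Problem 3, and hence Problem 1, can be solved in time $(n/m+1)^m$ times a fixed polynomial in the input length.*

*Proof.* A state specifies how many vehicles of each lane have crossed. There are at most $(n/m+1)^m$ states. For each state, we compute the earliest time $E$ by which those vehicles can have left, starting from $E=-\infty$ for the empty state.

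To append the next vehicle $j$ of a lane, find the least $T_j\ge\max(E,R_j)$ for which $J_j$ meets no idle-time. If $T_j\le D_j$, then $T_j+p_j$ is a candidate value for the successor state. A smaller $E$ never removes a continuation, so it suffices to keep the least candidate. $\square$

Suppose the fleet is fixed, the speed bounds are common, and each vehicle has its own path. Then $R_j$ and $D_j$ are ordered alike, so vehicles of one class can exchange entry times until they cross in order of position. Treating each class as a lane, Theorem 2 solves this case exactly in polynomial time. The hardness proved in Section 6 is therefore caused by the queues.

## 5 Approximate solutions

### 5.1 Equal process times

Let $\theta_{max}:=\max_jp_j$. The next theorem is the relaxation of Colombo and Del Vecchio (2012) and Ahn et al. (2016), stated for our model. For completeness, we give a short proof by the method of Dürr and Hurand (2011).

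**Theorem 3.** *Problem 2 can be solved in polynomial time on instances with $\hat p_j\ge\theta_{max}$ for all $j$.*

*Proof.* Write $\theta=\theta_{max}$ and $\chi_j=\min(\varepsilon_j^-/v_{j,max},\,\theta-p_j)$. The open *slot* of length $\theta$ that starts at $T_j-\chi_j$ contains $J_j$ and is contained in $\hat J_j$. By Theorem 1, it suffices to find disjoint slots, whenever they exist, that respect the lane order, avoid the idle-times, and start in the windows $[r_j,f_j]:=[R_j-\chi_j,D_j-\chi_j]$.

Replace $r_j$ by $\max_{i\preceq j}r_i$ and $f_j$ by $\min_{i\succeq j}f_i$. This loses no solution, and we return *no* if a window becomes empty. Two vehicles of one lane whose slots are out of order can now exchange them. We may thus ignore the lane order and restore it at the end.

Shifting the slots of a solution to the left, one after another, makes each start at a time $r_j+i\theta$ or $\bar P_\gamma+i\theta$ with $0\le i<n$. Let $\mathcal T$ be the set of those times whose slots avoid the idle-times. We seek integers $x_t\ge0$, $t\in\mathcal T$, such that
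$$\sum_{t'\in\mathcal T\cap[t,t+\theta)}x_{t'}\le1,\qquad \sum_{t\in\mathcal T\cap[r_i,f_j]}x_t\ge\big|\{h:[r_h,f_h]\subseteq[r_i,f_j]\}\big|$$
for all $t\in\mathcal T$ and all $i,j$. The first condition makes the chosen slots disjoint. By Hall's theorem, the second says that they can be matched to the vehicles. Both are difference constraints on the prefix sums of $x$, with integer bounds, so the Bellman–Ford algorithm solves them. $\square$

With exact measurements and a common $v_{max}$, the inflation of Ahn et al. (2016) is $\varepsilon_j^-=0$ and $\hat\ell_j=\theta_{max}v_{max}$. It satisfies the hypothesis of Theorem 3 with equality for every vehicle.

### 5.2 Unequal process times

Under Theorem 3, one long or poorly localized vehicle forces a large inflation on all the others. We now give a bound that does not depend on the ratios of the process times. Let $k_n$ be the least positive integer with $(k_n/3)^{k_n}\ge(n+1)^2$, and let
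$$k:=\min(m,k_n)=O(\log n/\log\log n).$$

Call vehicle $j$ *rigid* if $D_j-R_j\le2kp_j$, and *flexible* otherwise. The following procedure returns *no* whenever a step cannot be carried out.

**Algorithm 1 (Approximate solution of Problem 3).**

1. *Windows.* Give each rigid vehicle $T_j=R_j$, and add $J_j$ to the idle-times. Give each flexible vehicle a window $W_j=[r_j,d_j]$, where
   - $r_j$ is the largest of $R_i$ over flexible $i\preceq j$ and $R_i+p_i$ over rigid $i\prec j$;
   - $d_j$ is the smallest of $D_i+p_i$ over flexible $i\succeq j$ and $R_i$ over rigid $i\succ j$.

   Require $r_j<d_j$. Steps 2–6 concern only the flexible vehicles, if there are any.

2. *Cells.* Let $\xi_0=\min_jr_j$. Let $\xi_{i+1}=\min\{d_j:r_j\ge\xi_i\}$ as long as this set is nonempty. Remove the points $\xi_i$ and the closures of the idle-times from $(\xi_0,\max_jd_j)$. The closures of the remaining intervals, from left to right, are the *cells* $\Omega_1,\dots,\Omega_\nu$.

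3. *Loads.* Vehicle $j$ may be assigned to a cell $\Omega$ if $W_j\cap\Omega$ has positive length. These intersections and $\Omega$ itself are the *test intervals* of $\Omega$. The *load* of lane $\lambda$ on such an interval $I$ is
$$X_{\lambda,I}:=\frac{k}{|I|}\sum\big\{p_j:\ j\text{ is in lane }\lambda,\ j\text{ is assigned to }\Omega,\ W_j\cap\Omega\subseteq I\big\}.$$

4. *Linear program.* For a lane with $n_\lambda$ flexible vehicles, form a graph with nodes $(h,i)$, where $0\le h\le\nu$ and $0\le i\le n_\lambda$. For $i\le i'$, the arc $(h-1,i)\to(h,i')$ assigns vehicles $i+1,\dots,i'$ to $\Omega_h$. Keep the arc if this assignment is allowed and all its loads are at most $1$. Find a unit flow from $(0,0)$ to $(\nu,n_\lambda)$ for every lane such that the flow-weighted loads satisfy
$$\sum_\lambda X_{\lambda,I}\le1\quad\text{for every test interval }I.\tag{2}$$

5. *Rounding.* Lane by lane, replace the flow by a single path without increasing
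$$\Phi:=\sum_I\prod_\lambda\big(1+(k-1)X_{\lambda,I}\big).$$

6. *Packing.* In each cell $[x,y]$, schedule the assigned vehicles with $r_j\le x$ consecutively from $x$, in increasing order of $d_j$. Schedule the others consecutively in increasing order of $r_j$, so that the last one leaves at $y$. Break ties in agreement with the lane order.

7. Return the schedule if it is feasible.

The cuts in Step 2 follow Antoniadis and Huang (2013) and Cohen-Addad et al. (2014). Step 5 is derandomized rounding (Raghavan and Thompson, 1987; Raghavan, 1988). It is applied to whole lanes, which preserves their order. This is possible because each load of a lane is determined by a single arc.

**Theorem 4.** *For first-order vehicles with arbitrary lengths and lane-dependent speed bounds, Algorithm 1 solves Problem 2 for the inflation factor $4k+1$ in deterministic polynomial time.*

*Proof.* A returned schedule gives a safe input by Theorem 1. Suppose that the instance is safe for $\hat B$, and fix an inflated schedule $\mathbf T^*$. Its intervals are
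$$\hat J_j=(T_j^*-2kp_j,\;T_j^*+p_j+2kp_j).$$
We show that every step succeeds.

*Windows.* If $j$ is rigid, then $(R_j,R_j+p_j)\subseteq\hat J_j$. The intervals fixed in Step 1 are therefore disjoint, respect the lane order, and avoid the original idle-times.

If $j$ is flexible, let $K_j:=\hat J_j\cap(R_j,D_j+p_j)$. This interval either equals $(R_j,D_j+p_j)$ or contains one of the two margins of $\hat J_j$. In both cases $|K_j|\ge2kp_j$. The intervals $K_j$ are disjoint and avoid all idle-times, including the new ones. Since the $\hat J_j$ respect the lane order, we have $K_j\subseteq W_j$. Both $r_j$ and $d_j$ are nondecreasing along each lane.

*Cells.* There is at most one point $\xi_i$, $i\ge1$, per flexible vehicle, and at most one idle-time per other vehicle. Hence there are at most $n+1$ cells and $(n+1)^2$ test intervals. Every cell $[x,y]$ has the property
$$r_j>x\ \Longrightarrow\ d_j\ge y.\tag{3}$$
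Indeed, let $\xi_i$ be the last cut point not exceeding $x$. Then $r_j\ge\xi_i$, so $\xi_{i+1}$ exists and $d_j\ge\xi_{i+1}\ge y$.

Each $K_j$ contains at most one cut point. Otherwise it contains some $[\xi_i,\xi_{i+1}]$, and hence some window $W_h$. The open interval $K_j\subseteq W_j$ cannot contain $W_j$, so $h\ne j$. But then $K_h\subseteq K_j$, which contradicts disjointness.

*Linear program.* It follows that some subinterval $K_j'\subseteq K_j$ of length at least $kp_j$ lies in one cell. Assign $j$ to that cell. This assignment is monotone along each lane. The intervals $K_j'$ of the vehicles counted on a test interval $I$ are disjoint and contained in $I$, so (2) holds. In particular, the arcs of this assignment are kept, and the linear program is feasible.

*Rounding.* By (2) and $1+x\le e^x$, we initially have $\Phi\le(n+1)^2e^{k-1}$. With the other lanes fixed, $\Phi$ is affine in the flow of one lane. Some path in a decomposition of that flow therefore does not increase $\Phi$.

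At the end, every $X_{\lambda,I}$ lies in $[0,1]$. We claim that
$$\sum_\lambda X_{\lambda,I}\le k\quad\text{for every }I.\tag{4}$$
This is immediate if $k=m$. If $k=k_n$, the inequality $k^x\le1+(k-1)x$ on $[0,1]$ gives
$$k^{\sum_\lambda X_{\lambda,I}}\le\Phi\le(n+1)^23^k\le k^k .$$

*Packing.* By (4), the process times counted on any test interval $I$ sum to at most $|I|$. Consider a cell $\Omega=[x,y]$ and a vehicle $j$ assigned to it.

If $r_j\le x$, then $j$ and all vehicles packed before it are counted on $W_j\cap\Omega$. Hence $j$ leaves by time $d_j$. If $r_j>x$, then $W_j\cap\Omega=[r_j,y]$ by (3). Vehicle $j$ and all vehicles packed after it are counted on this interval, so $j$ enters no earlier than $r_j$. The test interval $\Omega$ shows that the two groups do not overlap.

The lane order holds within a cell because $r_j$ and $d_j$ are nondecreasing along lanes. It holds between cells by the construction of the graphs, and with respect to rigid vehicles by the choice of windows. Finally, $J_j\subseteq W_j$ gives $T_j\in[R_j,D_j]$. The schedule is feasible.

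The linear program has $O(n^3)$ variables, and all steps use rational numbers of polynomial length. $\square$

### 5.3 Efficient supervisor

Either algorithm yields a supervisor by the usual construction (Bruni et al., 2013; Ahn et al., 2016). Assume that a safe input signal is stored initially, and that new measurements only shrink the position estimates and idle-times.

At each sampling instant, predict the effect of the drivers' inputs over one period, and solve Problem 2 from the predicted state. If the period avoids $B$ and a schedule is returned, allow these inputs and store the continuation (1). Otherwise apply the stored signal.

The stored signal remains safe when the uncertainty shrinks, so this supervisor is safe and non-blocking. It overrides the drivers only when no input signal that begins with their inputs avoids $\hat B$.

## 6 Lower bounds

In this section, the first-order model is replaced by the following assumption.

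**Assumption 1.** All controlled vehicles have the same fixed dynamics, with $v_{min}\le\dot z_j\le v_{max}$ for rationals $0<v_{min}<v_{max}$. Let $\Delta:=v_{max}-v_{min}$. There are a rational $t^*\ge0$ and a nondecreasing function $\varphi$, with $\varphi(t)=0$ for $t\le-t^*$ and $\varphi(t)=\Delta t$ for $t\ge t^*$, such that a vehicle initially cruising at $v_{min}$ can follow
$$z_j(t)=z_j(0)+v_{min}t+\varphi(t-\eta)\tag{5}$$
for every $\eta\ge t^*$.

In words, a vehicle can wait at minimum speed and then reach maximum speed in finite time. First-order vehicles satisfy this with $\varphi(t)=\Delta\max(t,0)$. So does the second-order model with drag and speed saturation simulated by Ahn et al. (2016), when its disturbances and speed measurement errors are zero.

### 6.1 Label cover and congestion

A *label cover* instance is a bipartite multigraph with a finite alphabet at each vertex. Each edge $e$ carries a map $\pi_e$ from the alphabet of its left end to that of its right end. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. The *value* is the largest fraction of edges satisfied by a labeling. We let $N$ denote the size of the instance, alphabets included, and use two published results.

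- **(LC1)** For every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C}$ (Dinur and Steurer, 2014, Corollary 1.4).
- **(LC2)** Assume Gap-ETH. For every constant $\epsilon>0$ and every function $f$, no algorithm distinguishes value $1$ from value less than $\epsilon$ in time $f(m)N^{o(m)}$, where $m$ is the number of left vertices (Manurangsi, 2020, Theorem 1).

Here Gap-ETH is the randomized Gap Exponential Time Hypothesis. It states that, for some $\epsilon>0$, satisfiable 3-CNF formulas cannot be distinguished from formulas that are not $(1-\epsilon)$-satisfiable in time subexponential in the number of variables.

A *congestion instance* has $m$ agents, labels $0,\dots,K-1$, and resources $1,\dots,Q$. Agent $\lambda$ with label $a$ uses a given set $S_{\lambda,a}$ of resources. The *congestion* of a labeling $(a_1,\dots,a_m)$ is the largest number of agents that use one resource.

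**Lemma 1.** *Let $c\ge2$ be an integer. Distinguishing label cover instances of value $1$ from those of value at most $1/(2c^2)$ reduces to distinguishing the following two cases for a congestion instance:*

- *some labeling has congestion at most $1$;*
- *every labeling has congestion at least $c$.*

*The reduction takes time polynomial in $N$ and $c^c$, and creates one agent per left vertex.*

Hardness results of this kind are known for vector scheduling (Chekuri and Khanna, 2004) and routing (Chuzhoy et al., 2007). The Appendix proves the form needed here.

### 6.2 Encoding congestion by queues

Consider two classes, called *cars* and *trucks*. Their process times are $p$ and $q$, and their inflated process times are $\hat p$ and $\hat q$. Each is the corresponding length divided by $v_{max}$. We regard $p$ as fixed.

If $\hat p<q$, uncontrolled traffic can leave gaps that admit an inflated car but no truck. A truck must then wait for a wide gap, and the cars behind it must wait too. The delay of a lane will encode a label. Delays can only grow, so we repeat the construction until they stay constant during one repetition. This use of delays and repetition goes back to Bodlaender and Fellows (1995).

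**Lemma 2.** *Suppose that Assumption 1 holds and $\hat p<q$, and let $\sigma:=\lfloor\hat p/p\rfloor$. From a congestion instance with $m$ agents, one can construct an intersection instance with $m$ lanes such that:*

*(a) if some labeling has congestion at most $1$, the instance is safe for $\hat B$;*

*(b) if the instance is safe for $B$, some labeling has congestion at most $\sigma$.*

*The construction takes time polynomial in the size of its input and in $\hat q/p$.*

*Proof.* Set
$$\omega:=\lfloor m\hat q/p\rfloor,\qquad M:=\sigma m(\omega+1)+2\omega+1,\qquad L:=mK^2Q .$$
There are $mKQ$ *tests*, numbered $g=1,\dots,mKQ$. Test $g$ concerns the resource $\rho(g):=1+((g-1)\bmod Q)$. The tests form $mK$ *rounds* of $Q$ consecutive tests, so each round covers every resource.

*Lanes.* From front to back, each lane consists of
$$\text{truck }0,\ \text{platoon }1,\ \text{truck }1,\ \dots,\ \text{platoon }L,\ \text{truck }L .$$
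Every index in $\{1,\dots,L\}$ has a unique form $gK-a$, where $g$ is a test and $0\le a<K$. Platoon $gK-a$ of lane $\lambda$ is *heavy* if $\rho(g)\in S_{\lambda,a}$. A heavy platoon has $M$ cars, and any other platoon has $\omega+1$ cars. Let $\Lambda$ be the largest total length of the vehicles in a lane.

*Gaps.* The intersection will be available during a sequence of closed intervals, called gaps. There are *wide gaps* $G_0,\dots,G_{L+K-1}$, each of length $m\hat q$. Between $G_{h-1}$ and $G_h$ lies *zone* $h$, which consists of *narrow gaps* of length $\hat p$. For every test $g$, zone $gK$ has $M+m(\omega+1)$ narrow gaps. Every other zone has $mM$. Consecutive gaps are separated by a blocked period of length $p$. Let $\Gamma$ be the total duration of this sequence.

*Initial state.* Let $t_0$ be the least multiple of $p$ with
$$t_0\ge2t^*+2(v_{max}\Gamma+\Lambda)/\Delta,\tag{6}$$
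and let $Y:=(v_{min}+v_{max})t_0/2$. The first truck of each lane starts at $z=-Y$. The vehicle immediately behind vehicle $i$ starts $\ell_i$ further back. All controlled vehicles initially cruise at $v_{min}$.

Place the sequence of gaps in $[t_0,t_0+\Gamma]$. Block $(0,t_0)$ as well. Starting at $t_0+\Gamma$, block a period whose length is the least multiple of $p$ exceeding $(Y+\Lambda)/v_{min}$. Fill all blocked periods with consecutive idle-times of length $p$. These are produced by uncontrolled cars that travel at the known speed $v_{max}$ and never occupy the intersection together. The instance has polynomial size.

*Proof of (a).* Let $(a_1,\dots,a_m)$ have congestion at most $1$. Put truck $i$ of lane $\lambda$ in $G_{i+a_\lambda}$, and put platoon $i$ in zone $i+a_\lambda$, with one car per narrow gap.

Each wide gap receives at most $m$ trucks, and each zone at most $mM$ cars. Zone $gK$ receives platoon $gK-a_\lambda$ from lane $\lambda$. This platoon is heavy exactly when agent $\lambda$ uses $\rho(g)$. At most one agent does, so the zone receives at most $M+m(\omega+1)$ cars. We thus obtain entry times $T_j$ whose intervals $\hat J_j$ lie in gaps, are disjoint, and respect the lane order.

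Write $z_j(0)=-Y-x_j$, where $0\le x_j\le\Lambda$. Let vehicle $j$ follow (5) with
$$\eta_j:=\frac{v_{max}T_j+z_j(0)}{\Delta}=\frac{t_0}{2}+\frac{v_{max}(T_j-t_0)-x_j}{\Delta}.$$
By (6), $t^*\le\eta_j\le t_0-t^*$. The motion is therefore admissible, and $z_j(t)=v_{max}(t-T_j)$ for $t\ge t_0$. Since $z_j$ is increasing, vehicle $j$ is in its inflated intersection exactly during $\hat J_j$.

If $j$ immediately follows $i$, then $v_{max}(T_j-T_i)\ge\ell_i=z_i(0)-z_j(0)$, so $\eta_j\ge\eta_i$. As $\varphi$ is nondecreasing, $z_i(t)-z_j(t)\ge\ell_i\ge\delta_i$ for all $t$. The motion avoids $\hat B$.

*Proof of (b).* Take any motion that avoids $B$. Every vehicle leaves the intersection by time $(Y+\Lambda)/v_{min}$, so it crosses within a single gap. The crossings are disjoint and respect the lane order. A car needs time at least $p$, and a truck needs time at least $q>\hat p$. Consequently:

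- trucks use only wide gaps;
- a wide gap holds at most $\omega$ cars;
- a narrow gap holds at most $\sigma$ cars.

Suppose truck $i$ of lane $\lambda$ crosses in $G_{i+a_{\lambda,i}}$, and call $a_{\lambda,i}$ its *delay*. Every platoon has more than $\omega$ cars, so consecutive trucks of a lane use different wide gaps. Hence
$$0\le a_{\lambda,0}\le a_{\lambda,1}\le\dots\le a_{\lambda,L}\le K-1 .$$
At most $m(K-1)$ pairs $(\lambda,i)$ have $a_{\lambda,i}>a_{\lambda,i-1}$. Round $r$ corresponds to the indices $(r-1)KQ<i\le rKQ$, and there are $mK$ rounds. Some round $r$ therefore contains no increase in any lane. Let $a_\lambda$ be the common delay of trucks $(r-1)KQ,\dots,rKQ$ in lane $\lambda$.

Suppose that $c$ agents use some resource under the labeling $(a_1,\dots,a_m)$. Let $g$ be the test of this resource in round $r$. In each of these $c$ lanes, platoon $gK-a_\lambda$ is heavy. The truck ahead of it crosses in $G_{gK-1}$, and the truck behind it crosses in $G_{gK}$. All $cM$ cars of these platoons must thus cross in these two gaps or in zone $gK$. This gives
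$$cM\le\sigma\big(M+m(\omega+1)\big)+2\omega=(\sigma+1)M-1,$$
so $c\le\sigma$. $\square$

The uncontrolled vehicles in this construction have known trajectories. The difficulty does not come from verifying an open-loop input against unknown drivers.

### 6.3 The optimal inflation

**Theorem 5.** *Fix dynamics satisfying Assumption 1 and a fleet with $\min\hat\ell<\max\ell$. Then Problem 2 is NP-hard. Under Gap-ETH, for no function $f$ can it be solved in time $f(m)\,|\mathcal I|^{o(m)}$, where $|\mathcal I|$ is the input length.*

*Proof.* Take as cars a class with the least inflated length, and as trucks a class with the greatest true length. Then $\hat p<q$, and $c:=\sigma+1$ is a constant. Apply Lemma 1 and then Lemma 2.

This polynomial-time reduction creates one lane per left vertex. Value $1$ yields an instance that is safe for $\hat B$. Value at most $1/(2c^2)$ yields an instance that is not safe for $B$. Any solution of Problem 2 distinguishes these cases. The two claims follow from (LC1) and (LC2). $\square$

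The input length of these instances is polynomial in $n$, so time $f(m)n^{o(m)}$ is excluded as well. Combining Theorems 3 and 5 classifies all fleets.

**Corollary 1.** *Consider first-order vehicles with fixed common speed bounds $0<v_{min}<v_{max}$ and a fixed fleet. Unless P = NP, Problem 2 is solvable in polynomial time if and only if*
$$\min\hat\ell\ \ge\ \max\ell .$$
*In particular, the least tractable inflation factor is exactly $\max\ell/\min\ell$.*

For example, let the lengths of cars and buses, including the intersection, be 20 m and 33 m. Inflating the cars to 33 m makes the problem tractable. Inflating the cars to 32 m and the buses to a kilometer does not.

It remains to show that Theorem 4 has the right order when the lengths are not fixed.

**Theorem 6.** *Fix dynamics satisfying Assumption 1. There is a constant $c_0>0$ such that Problem 2 is NP-hard for the inflation factor $\max\{1,\,c_0\log n/\log\log n\}$, even if each instance has only two lengths.*

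*Proof.* Take an instance from (LC1) with $C=3$, and let $c:=\lceil\log N/\log\log N\rceil$. For large $N$, we have $(\log N)^{-3}\le1/(2c^2)$ and $c^c\le N^2$. Lemma 1 therefore applies and runs in polynomial time.

Apply Lemma 2 to cars of length $1$ and trucks of length $c$, both inflated by the factor $c-1$. Then $\hat p<q$, $\sigma=c-1$, and $\hat q/p\le c^2$. The resulting instance has $n\le N^{C'}$ vehicles for some constant $C'$. If the value is $1$, it is safe for the factor $c-1$, and hence for every smaller factor. If the value is at most $(\log N)^{-3}$, it is not safe for $B$.

With $c_0:=1/(2C')$, we have $c_0\log n/\log\log n\le c-1$ for large $N$. The theorem follows. $\square$

## 7 Conclusions

We have determined the conservatism that efficient verification requires for first-order vehicles queued at a single conflict area with uncontrolled traffic. For a fixed fleet with common speed bounds, allotting $\theta_{max}$ to every vehicle is optimal unless P = NP. Under Gap-ETH, allotting less to even one class makes the exponent of the running time linear in the number of lanes, as it is for exact verification. For unrestricted lengths, the optimal inflation factor is $\Theta(\log n/\log\log n)$ unless P = NP.

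These are worst-case statements, and for a small number of lanes the exact algorithm remains available. For second-order vehicles, we have proved the lower bounds but not matching algorithms, because process times then depend on the entry speed. We also leave open whether Theorem 4 holds when the whole margin is placed after the intersection.

## Appendix

*Proof of Lemma 1.* We look for $c$ edges at one right vertex that all disagree, in the spirit of Feige (1998). Pairwise independence and hashing keep the number of resources small.

First delete every left label on which two parallel edges disagree. This preserves value $1$ and cannot increase the value. If an alphabet becomes empty, the value was less than $1$ and the instance is decided. Otherwise, take the left vertices as agents, and repeat labels so that all agents have the same number $K$ of them. Discard isolated right vertices.

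For a right vertex $w$ of degree $d_w$, choose a prime $P_w$ between $\max(d_w,c)$ and $2\max(d_w,c)$. Fix a map $\iota_w$ from $\mathbb Z_{P_w}$ to the edges at $w$ under which each edge has at most $\lceil P_w/d_w\rceil\le2P_w/d_w$ preimages. A pair $(x,y)\in\mathbb Z_{P_w}^2$ defines the edges
$$e_i:=\iota_w(x+iy),\qquad i=1,\dots,c .$$
For uniform $(x,y)$, these edges are pairwise independent. Each equals any given edge with probability at most $2/d_w$.

Let $\mathcal H$ be a family of $O(N^2)$ maps from the right labels to $\{1,\dots,c^2\}$, under a uniform member of which two distinct labels collide with probability at most $1/c^2$ (Carter and Wegman, 1979).

A resource is a tuple $(w,x,y,h,\mathbf b)$, where $h\in\mathcal H$ and $\mathbf b\in\{1,\dots,c^2\}^c$ has distinct entries. Agent $\lambda$ with label $a$ uses this resource if, for some $i$, the edge $e_i$ has left end $\lambda$ and $h(\pi_{e_i}(a))=b_i$. The number of resources is polynomial in $N$ and $c^c$.

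Suppose that a labeling satisfies every edge. Then all of $e_1,\dots,e_c$ project to the label of $w$. The hash of this label equals at most one entry of $\mathbf b$, so at most one agent uses the resource.

Now suppose that the value is at most $1/(2c^2)$, and fix any labeling of the agents. Let $\mu_w$ be the largest fraction of the edges at $w$ that project to a common label. Choose $w$ with probability proportional to $d_w$. Giving every right vertex its most frequent projection shows that $\mathbb E[\mu_w]\le1/(2c^2)$.

Choose $(x,y)$ and $h$ uniformly and independently. Given $w$, and for $i\ne i'$, the edges $e_i$ and $e_{i'}$ have the same projection with probability at most $2\mu_w$. The probability that some two of the $c$ hashed projections coincide is therefore at most
$$\binom c2\Big(2\,\mathbb E[\mu_w]+\frac1{c^2}\Big)\le\binom c2\frac2{c^2}<1 .$$
For some $(w,x,y,h)$, the hashed projections thus form a vector $\mathbf b$ with distinct entries. Parallel edges agree on all remaining labels, so $e_1,\dots,e_c$ have distinct left ends. These $c$ agents all use the resource $(w,x,y,h,\mathbf b)$. $\square$
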